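\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\MPC}{\ensuremath{\mathsf{MPC}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Leaves}{\textsc{Leaves}}
\newcommand{\Move}{\textsc{Move}}
\newcommand{\smparagraph}[1]{\medskip\noindent\textbf{#1}}
\newtcolorbox{graybox}{colback=black!8,boxrule=0pt,arc=0pt,breakable}
\newtcolorbox{algbox}{colback=white,colframe=black,boxrule=0.8pt,arc=0pt,breakable}

\title{Deterministic Logspace Symmetry Breaking on Graphs of\\ Small Arboricity: MIS and Maximal Matching}
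\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\setlength{\parskip}{0.4em}
Luby's algorithm finds a \emph{maximal independent set} (MIS) of an $n$-vertex graph with $O(\log^2 n)$ bits of work space. Logarithmic space is known to suffice in a few special cases, such as constant maximum degree or constant treewidth. To our knowledge, no deterministic logspace algorithm was known even for graphs of constant arboricity.

We give a deterministic algorithm that computes an MIS, or a maximal matching, of a graph of arboricity $\alpha$ in $O(\log n+\log^3\alpha)$ space. Both problems are therefore solvable in deterministic logarithmic space whenever $\alpha\le 2^{O(\log^{1/3}n)}$. This includes planar graphs, graphs that exclude a fixed minor, and graphs of polylogarithmic degree. A second deterministic algorithm uses $O((\log n+\log^2\alpha)\log\log\alpha)$ space, which is nearly logarithmic up to $\alpha=2^{O(\sqrt{\log n})}$.

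The proof has two ingredients of independent interest. One is a deterministic logspace algorithm that orients any graph acyclically with out-degree $O(\alpha^{1+\gamma})$, for any constant $\gamma>0$. The other is a shattering lemma for graphs of maximum degree $\Delta$ that uses only $O(\log n+\log^3\Delta)$ random bits in total.
\end{abstract}

\section{Introduction}

When a graph is too large to copy or modify, the scarce resource is working memory. The extreme case is logarithmic space, where an algorithm may reread its input freely but can store only a constant number of pointers into it. Reingold~\cite{Reingold} showed that this is enough for undirected connectivity.

We study maximal independent set (MIS) and maximal matching in this setting. The greedy algorithms for these problems must remember their past decisions, so small-space algorithms have come from parallel ones. After Karp and Wigderson~\cite{KW} placed MIS in $\mathsf{NC}$, Luby~\cite{Luby} and Alon, Babai and Itai~\cite{ABI} gave simple algorithms with $O(\log n)$ rounds. Each round of Luby's deterministic algorithm can be computed in logarithmic space. Composing the rounds takes $O(\log^2 n)$ space and $n^{O(\log n)}$ time, and this is still the best published space bound for general graphs that we know of. For graphs of maximum degree $\Delta$, Biswas, Raman and Saurabh~\cite{BRS} obtain $O(\Delta\log n)$ space.

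Sparsity is known to help greatly under a different memory restriction. In the \emph{Massively Parallel Computation} (\MPC) model with $n^{\epsilon}$ memory per machine, Behnezhad, Derakhshan, Hajiaghayi and Karp~\cite{BDHK} and Brandt, Fischer and Uitto~\cite{BFU} solve both problems in $\poly(\log\log n)$ rounds on graphs of small arboricity. Their algorithms store large neighborhoods explicitly, which a logspace machine cannot do. This leads to the following question.

\begin{quote}\itshape
Is sparsity enough to break symmetry deterministically, with only a constant number of pointers into the graph?
\end{quote}

\paragraph{Dependence on arboricity.}
The arboricity $\alpha$ is the least number of forests that cover all edges. It is constant for planar graphs and for every proper minor-closed class, and it places no bound on the maximum degree. We show that $O(\log n+\log^3\alpha)$ space suffices for both problems. So the answer is yes for all $\alpha\le 2^{O(\log^{1/3}n)}$. Compared with~\cite{BRS}, arboricity replaces maximum degree, and the dependence on it is additive and polylogarithmic. A second algorithm comes within a factor $O(\log\log\alpha)$ of $\log n+\log^2\alpha$. We do not resolve whether MIS is in logarithmic space on all graphs, and for $\alpha=n^{\Omega(1)}$ we do not improve on Luby's bound.

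\smparagraph{Relation to graph connectivity.}
Behnezhad et al.~\cite{BDHK} point out that on sparse graphs, symmetry breaking takes exponentially fewer \MPC{} rounds than connectivity is conjectured to need. For space, the known upper bounds have been in the opposite order since Reingold's theorem. Our result removes this gap. Since connectivity is complete for logarithmic space, it also gives a reduction from symmetry breaking on these graphs to connectivity (Remark~\ref{rem:parallel}).

\subsection{The Model}

The input is a simple graph $G=(V,E)$ with $V=\{1,\dots,n\}$, stored in read-only memory. The output is written to a write-only stream, and \emph{space} is the number of bits of work memory. We use the standard fact that a constant number of algorithms with polynomial-size outputs can be composed in the sum of their space bounds plus $O(\log n)$.

We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and $N[I]$ for $\bigcup_{v\in I}N[v]$. Logarithms are to base two. To keep the bounds meaningful, $\alpha$ denotes the larger of $4$ and the arboricity. The only property of $\alpha$ that we use is that every vertex set $S$ spans at most $\alpha|S|$ edges. We assume that $n$ exceeds a sufficiently large constant, since smaller inputs can be solved by brute force. We have not optimized constants, and they are large.

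\subsection{Further Related Work}

\noindent\textbf{Logspace algorithms for sparse graphs.}
Graphs of constant treewidth are covered by the logspace version of Courcelle's theorem due to Elberfeld, Jakoby and Tantau~\cite{EJT}. Datta, Kulkarni and Mukherjee~\cite{DKM} give a logspace approximation scheme for maximum matching in planar graphs and some other sparse classes. An approximation algorithm may ignore a small fraction of the graph, whereas a maximal solution may not. The closest work to ours is that of Biswas et al.~\cite{BRS}. Besides the bound above, they approximate dominating set on graphs of bounded degeneracy, for which they need $O(\log^2 n)$ space.

\smparagraph{Distributed algorithms.}
Barenboim and Elkin~\cite{BE} orient sparse graphs by repeatedly peeling off vertices of low degree. Barenboim, Elkin, Pettie and Schneider~\cite{BEPS} reduce the maximum degree of a sparse graph and then \emph{shatter} it into small components, following an idea of Beck~\cite{Beck}. Ghaffari~\cite{G16} shatters a graph in $O(\log\Delta)$ rounds, and Censor-Hillel, Parter and Schwartzman~\cite{CPS} analyze his algorithm under pairwise independence. Deterministic distributed algorithms with $O(\Delta+\log^* n)$ rounds~\cite{BEK} need no seed, but simulating them round by round exceeds logarithmic space once $\Delta$ passes $\log n$.

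\smparagraph{Other memory-restricted settings.}
The \MPC{} bound for constant arboricity was improved to $O(\log\log n)$ rounds by Ghaffari, Grunau and Jin~\cite{GGJ}, and was made deterministic by Fischer, Giliberti and Grunau~\cite{FGG}. Ghaffari and Uitto~\cite{GU} sparsify distributed algorithms by \emph{stalling} vertices of very high degree. In Ghaffari's local computation algorithm for MIS~\cite{G22}, a vertex reads $2^{O(\ell)}$ neighbors only to obtain information that is $\ell$ rounds old. Section~\ref{sec:peeling} uses both ideas. They bound the number of vertices explored, and a further argument is needed to bound the space.

\section{Technical Overview}

We state the results first and then describe the obstacles that the proofs have to overcome.

\newcommand{\mainthm}{Given an $n$-vertex graph of arboricity $\alpha$, an MIS and a maximal matching can be computed deterministically in
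\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item $O(\log n+\log^3\alpha)$ space, and also in
\item $O((\log n+\log^2\alpha)\log\log\alpha)$ space.
\end{enumerate}
Neither algorithm needs to be told $\alpha$.}

\begin{graybox}
\begin{theorem}\label{thm:main}
\mainthm
\end{theorem}
\end{graybox}

\begin{remark}\label{rem:parallel}
For $\alpha\le 2^{O(\log^{1/3}n)}$, algorithm (a) runs in logarithmic space and hence in polynomial time. By the standard simulation of logspace machines~\cite{KR}, both problems can then be solved in deterministic $O(\log n)$ time on an EREW PRAM with polynomially many processors. By~\cite[Section~3.2]{NS}, they also reduce to graph connectivity in $O(1)$ \MPC{} rounds with polynomial total memory.
\end{remark}

The first step of both algorithms runs in logarithmic space for every value of $\alpha$.

\begin{theorem}\label{thm:orient}
For every constant $\gamma>0$ there is a deterministic $O(\log n)$-space algorithm that, given any graph, outputs an acyclic orientation with out-degree at most $2(4\alpha)^{1+\gamma}$.
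\end{theorem}

As in~\cite{BEPS,BDHK}, the plan is to reduce the maximum degree to $\poly(\alpha,\log n)$ and then solve the low-degree instance. The natural way to run a round-based algorithm in small space is to recompute each vertex's state recursively whenever it is needed, and to try all random seeds. This meets two barriers.

\begin{description}
\item[Stack barrier.] A recursive call to a neighbor must be able to return. When degrees are unbounded, a return address takes $\log n$ bits, and peeling a sparse graph can take $\log n$ rounds.
\item[Seed barrier.] On a graph of maximum degree $\Delta$, a round of Luby's algorithm can be run with a seed of $O(\log\Delta)$ bits (see, e.g.,~\cite{CDP}). It makes only constant-factor progress, so this approach needs $\log n\cdot\log\Delta$ bits in total.
\end{description}

\smparagraph{Reaching a low-degree graph.}
We slow down the usual peeling process. For a threshold $D$, a vertex with more than $D^{\ell}$ remaining neighbors must stay for $\ell$ more rounds. The process still ends after $O(\log_D n)$ rounds. Its benefit is that the near future of a high-degree vertex is known, so the recursion need not visit that vertex again. A call that goes $\ell$ rounds back in time then needs a return address of only $O(\ell\log D)$ bits, and these costs add up to $O(\log n)$. As with the rotation maps in~\cite{Reingold}, a return address is a port number in a graph that is itself defined recursively.

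Once the graph is oriented, we reduce its degree with a single sample. The sample is sparse enough to have only short directed paths, so its greedy MIS can be evaluated by following out-arcs. We show that $O(\log n)$ random bits suffice for this independent set to leave no vertex of high degree.

\smparagraph{Shattering with a short seed.}
To pass the seed barrier, each round must reduce the \emph{failure probability} by a factor $\poly(\Delta)$, although it removes any given vertex with only constant probability. Chebyshev's inequality gives this if we track a fixed set of $\poly(\Delta)$ vertices. For a suitable $J=\poly(\Delta)$, an \emph{epoch} of $O(\log\Delta)$ rounds uses $O(\log^2\Delta)$ random bits and shrinks any fixed set of $J^2$ vertices to $J$ vertices, except with probability $2^{-\log^2\Delta}$.

There are too many connected sets of this size for a union bound, so we apply the estimate only to balls. If all balls of radius $r$ have at most $J$ vertices, then balls of radius $2r$ have at most $J^2$, and one epoch typically brings them back to $J$. After $\log J$ doublings a ball is an entire component. A short recurrence shows that the union bound over the $n$ vertices is paid once, and not once per doubling. This gives $O(\log n+\log^3\Delta)$ random bits. The doubling occurs only in the analysis, and the algorithm never collects a ball.

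For part (b) we use one epoch, with a stronger way of sampling each round. It is based on the gradually increasing independence of Celis, Reingold, Segev and Wieder~\cite{CRSW}, and it costs a factor $\log\log\Delta$.

\section{Basic Tools for Small Space}

\subsection{Short Seeds}

A random bit string is \emph{$(k,\delta)$-independent} if any $k$ of its bits are within total variation distance $\delta$ of uniform. If a function depends on at most $k$ of the bits and is bounded by $B$ in absolute value, then its expectation is within $2B\delta$ of its expectation under uniform bits.

\begin{lemma}[\cite{NN,AGHP}]\label{lem:seed}
A $(k,\delta)$-independent string of $N$ bits can be generated from a uniform seed of $O(k+\log(1/\delta)+\log\log N)$ bits. Any output bit can be computed in space linear in the seed length plus $\log N$.
\end{lemma}

The space bound holds because the constructions only use arithmetic in binary fields whose elements have that many bits. We always have $N\le\poly(n)$, and each vertex owns a separate block of the string.

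Randomness serves only to prove that a good seed exists. Each property that we require of an output can be checked in logarithmic space. The deterministic algorithm tries all seeds in order and keeps the first that works, which adds the seed length to the space.

\subsection{Replaying Local Rules}

\begin{definition}
Consider a directed graph of out-degree at most $\Delta$, where $\Delta\ge2$. A \emph{local rule} computes a vertex's next state, of $O(\log\Delta)$ bits, by reading the previous states of that vertex and of its out-neighbors one at a time. It retains only $O(\log\Delta)$ bits across each read. Between reads it may use $O(\log n)$ bits of scratch space, the input, the seed, the name of the vertex and the number of the step. All vertices start in the same fixed state.
\end{definition}

An undirected edge counts as two opposite arcs. The next lemma is the space-bounded form of the simulation of Parnas and Ron~\cite{PR}.

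\begin{lemma}\label{lem:replay}
Given the seed, the states after $T$ steps of a local rule can be computed in $O(T\log\Delta+\log n)$ space.
\end{lemma}
\begin{proof}
Answer each read by a recursive call. A stack frame holds the retained bits and the index of the arc that was followed, if any. The current vertex is recomputed when needed by following these indices from the vertex of the first call. All frames share the scratch space.
\end{proof}

\subsection{Small Components}

\begin{lemma}\label{lem:components}
If every component of a graph has at most $J$ vertices, then an MIS can be computed deterministically in $O(\log n+\log^2 J)$ space.
\end{lemma}
\begin{proof}
By Reingold's theorem~\cite{Reingold}, we can list each component in $O(\log n)$ space, with its vertices renamed by rank. Luby's deterministic algorithm~\cite{Luby} finds an MIS of the renamed component in $O(\log^2J)$ space. The space is reused from one component to the next.
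\end{proof}

\section{Stalled Peeling}\label{sec:peeling}

In this section we prove Theorem~\ref{thm:orient}. Let $\beta=\gamma/(1+\gamma)$, let $D$ be a power of two with $2\le D\le2n$, and let $\tau=\lfloor\beta^{-1}\log_D n\rfloor+1$.

\begin{definition}
Let $V_t=V$ for all $t\le0$. For $t\ge1$ and $a\ge0$, a vertex is \emph{$(t,a)$-stalled} if it lies in $V_{t-2^a}$ and has more than $D^{2^a}$ neighbors in $V_{t-2^a}$. The set $V_t$ consists of the vertices of $V_{t-1}$ that are $(t,a)$-stalled for some $a$. The vertices of $V_{t-1}\setminus V_t$ \emph{leave at time $t$}.
\end{definition}

\begin{observation}\label{obs:stay}
A $(t,a)$-stalled vertex belongs to $V_t$.
\end{observation}
\begin{proof}
For $1\le r\le t$ we have $V_{r-2^a}\supseteq V_{t-2^a}$. So the vertex is also $(r,a)$-stalled, and it does not leave at time $r$.
\end{proof}

\begin{lemma}\label{lem:ends}
If $D\ge(4\alpha)^{1+\gamma}$, then $V_\tau=\emptyset$.
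\end{lemma}
\begin{proof}
We show by induction that $|V_t|\le nD^{-\beta t}$. This is clear for $t\le0$. At most $2\alpha|V_{t-2^a}|/D^{2^a}$ vertices are $(t,a)$-stalled. Since $D^{1-\beta}\ge4\alpha$,
\[
|V_t|\le nD^{-\beta t}\cdot2\alpha\sum_{a\ge0}D^{-(1-\beta)2^a}
\le nD^{-\beta t}\cdot 2\alpha\sum_{\ell\ge1}(4\alpha)^{-\ell}\le nD^{-\beta t}.
\]
For $t=\tau$ the right side is less than one.
\end{proof}

\begin{lemma}\label{lem:leaves}
Given a vertex and a time $1\le t\le\tau$, one can decide in $O(\log n)$ space whether the vertex leaves at time $t$.
\end{lemma}
\begin{proof}
Let $h$ be the least integer with $2^h\ge\tau$. Then $D^{2^h}\ge n$ and $2^h\log D=O(\log n)$. For $0\le a\le h$, let $X_{t,a}$ be the set of vertices of $V_{t-2^a}$ that are not $(t,b)$-stalled for any $b\ge a$. We have
\[
V_{t-1}\setminus V_t=X_{t,0}\subseteq X_{t,1}\subseteq\dots\subseteq X_{t,h}=V,
\]
and $G[X_{t,a}]$ has maximum degree at most $D^{2^a}$. In each of these induced graphs, number the neighbors of a vertex in increasing order of their names. We call these numbers \emph{ports}.

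One global register, the \emph{cursor}, holds the current vertex $v$. We define three procedures. The first two return with the cursor where it started.

\begin{algbox}
\textbf{Algorithm 1.} Evaluating the peeling process.
\medskip\hrule\medskip

$\Leaves(t)$ decides whether $v\in X_{t,0}$.
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item[] Call $\Test(t,h-1),\dots,\Test(t,0)$ in order. Answer no as soon as a result differs from \emph{kept}. Otherwise answer yes.
\end{itemize}

\medskip
$\Test(t,a)$, for $a<h$, requires $v\in X_{t,a+1}$. Write $\ell=2^a$. It returns \emph{gone} if $v\notin V_{t-\ell}$, \emph{stalled} if $v$ is $(t,a)$-stalled, and \emph{kept} otherwise, that is, if $v\in X_{t,a}$.
\begin{enumerate}[label=(\arabic*),topsep=2pt,itemsep=0pt]
\item If $\Leaves(r)$ holds for some $r\ge1$ with $t-2\ell<r\le t-\ell$, return \emph{gone}.
\item Visit each neighbor of $v$ in $X_{t,a+1}$. Count it if it leaves at none of the times in (1).
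\item For $b=a+1,\dots,h-1$, visit each neighbor of $v$ in $X_{t,b+1}$. Count it if $\Test(t,b)$ returns \emph{stalled} there.
\item Return \emph{stalled} if the total count exceeds $D^{\ell}$, and \emph{kept} otherwise. The counter is capped at $D^\ell+1$.
\end{enumerate}

\medskip
$\Move(t,a,i)$ requires $v\in X_{t,a}$. It moves the cursor to the neighbor $u$ behind port $i$ of $G[X_{t,a}]$, and returns the port of $v$ at $u$. If there is no such port, it reports this and stays at $v$. For $a=h$ it reads the input directly. For $a<h$:
\begin{enumerate}[label=(\arabic*),topsep=2pt,itemsep=0pt]
\item Visit the neighbors of $v$ in $X_{t,a+1}$ in order, calling $\Test(t,a)$ at each, to find the port of the $i$-th one that is \emph{kept}.
\item Move to that neighbor $u$ in $G[X_{t,a+1}]$, and let $j$ be the returned port.
\item Visit the neighbors of $u$ behind ports $1,\dots,j$ of $G[X_{t,a+1}]$, and return the number that are \emph{kept}.
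\end{enumerate}

\medskip
To \emph{visit} a neighbor in $X_{t,b}$ is to go there by $\Move(t,b,\cdot)$, store the returned port, and later use that port to come back.
\end{algbox}

\paragraph{Correctness.}
Only the count in $\Test$ needs justification. It should equal the number of neighbors of $v$ in $V_{t-\ell}$. Since $X_{t,a+1}\subseteq V_{t-2\ell}$, step (2) treats the neighbors in $X_{t,a+1}$ correctly, and step (3) never counts them. Any other neighbor $u$ lies in $X_{t,b+1}\setminus X_{t,b}$ for exactly one $b\ge a+1$, and it can be counted only for this $b$. If $\Test(t,b)$ returns \emph{gone} at $u$, then $u\notin V_{t-2^b}\supseteq V_{t-\ell}$. If it returns \emph{stalled}, then $u\in V_t\subseteq V_{t-\ell}$ by Observation~\ref{obs:stay}.

\paragraph{Space.}
The parameter $t$ is kept in a second global register. A frame that changes it stores only the difference. Give a call to $\Leaves(t)$ the \emph{height} $2t$, and a call to $\Test(t,a)$ the height $2t-2^a$. Consider two such calls that are consecutive on the stack, apart from calls to $\Move$ between them. There are three cases.
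\begin{itemize}[itemsep=1pt]
\item $\Leaves(t)$ calls $\Test(t,a)$. It stores only $a$, and the height drops by $2^a$.
\item $\Test(t,a)$ calls $\Leaves(r)$. It stores $a$, $t-r$, its counter, and at most two ports of $G[X_{t,a+1}]$. This is $O(2^a\log D)$ bits. Since $r\le t-2^a$, the height drops by at least $2^a$.
\item $\Test(t,a)$ leads to $\Test(t,b)$ with $b>a$, directly or through nested calls $\Move(t,b',\cdot)$ for distinct values $b'\le b$. Each such call stores $O(2^{b'}\log D)$ bits. The frame of $\Test(t,a)$ currently holds ports of at most $2^{b+1}\log D+1$ bits. The total is $O(2^b\log D)$ bits, and the height drops by at least $2^{b-1}$.
\end{itemize}
In every case the stack grows by $O(\log D)$ bits per unit of height lost. Heights lie between $-2^h$ and $2\tau$. A final chain of calls to $\Move$ adds $O(2^h\log D)$ bits. So the recursion terminates and uses $O(2^h\log D)=O(\log n)$ space.
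\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orient}]
Try $D=2,4,8,\dots$ until every vertex leaves by time $\tau$, which we check using Lemma~\ref{lem:leaves}. This happens with $D\le2(4\alpha)^{1+\gamma}$ by Lemma~\ref{lem:ends}. It also happens with $D\le2n$, because $V_1=\emptyset$ when $D\ge n$. Orient each edge toward the endpoint that leaves later, breaking ties by name. This orientation is acyclic. A vertex that leaves at time $t$ is not $(t,0)$-stalled, so it has at most $D$ neighbors in $V_{t-1}$, and these include all its out-neighbors.
\end{proof}

\section{Small-Space Algorithms for Maximal Matching \& MIS}

Section~\ref{sec:low} treats graphs of small maximum degree. Section~\ref{sec:reduce} reduces an oriented graph to that case, and Section~\ref{sec:main} puts the parts together.

\subsection{Low-Degree Graphs}\label{sec:low}

\begin{lemma}\label{lem:low}
Let $\Delta$ be a power of two with $\log n\le\Delta\le\poly(n)$. An MIS of a graph with at most $n$ vertices and maximum degree at most $\Delta$ can be computed deterministically in (a) $O(\log n+\log^3\Delta)$ space, and in (b) $O((\log n+\log^2\Delta)\log\log\Delta)$ space.
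\end{lemma}

We prove part (a) here and defer part (b) to Section~\ref{sec:gradual}. Note that $\Delta$ exceeds any given constant, because $n$ does. We use a variant of Ghaffari's algorithm~\cite{G16}, in which neighborhoods refer to the graph that currently remains.

\begin{algbox}
\textbf{Algorithm 2.} One epoch of $L$ rounds.
\medskip\hrule\medskip
Give every remaining vertex the weight $p(v)=1/(4\Delta)$. Repeat $L$ times:
\begin{enumerate}[label=(\arabic*),topsep=2pt,itemsep=0pt]
\item Let $d(v)=\sum_{u\in N(v)}p(u)$. Call $v$ \emph{light} if $d(v)\le1/2$.
\item Mark each light vertex $v$ with probability $p(v)$. A marked vertex with no marked neighbor joins the independent set.
\item Remove the vertices that joined, and their neighbors.
\item Replace $p(v)$ by $\min\{1,2p(v)\}$ if $v$ was light, and by $p(v)/2$ otherwise.
\end{enumerate}
\end{algbox}

A vertex $v$ is \emph{golden} in a round if the light vertices of $N[v]$ have total weight at least $1/20$. The next lemma is Ghaffari's golden-round argument. It involves no probability.

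\begin{lemma}\label{lem:golden}
Let $L\ge7\log(4\Delta)$. Whichever vertices join in step (2), every vertex that survives the epoch is golden in at least $L/7$ rounds.
\end{lemma}
\begin{proof}
Consider $\Phi=\max\{4d(v),1\}^4/p(v)$. It starts at $4\Delta$, is always at least $1$, and grows by a factor of at most $32$ in any round. In a round where $v$ is not golden, the new value of $d(v)$ is at most $d(v)/2+3/40$.

If $v$ is light in such a round, then $p(v)<1/20$ doubles, and $\max\{4d(v),1\}$ does not increase. If $v$ is not light, then $d(v)>1/2$. So $\max\{4d(v),1\}$ is multiplied by at most $0.65$, while $p(v)$ halves. In both cases $\Phi$ at least halves. With $g$ golden rounds we get $L-g\le5g+\log(4\Delta)$, and hence $g\ge L/7$.
\end{proof}

For the rest of this subsection let $L=28000\log\Delta$ and $J=\Delta^{17}$. All weights are powers of two and at least $2^{-L}/(4\Delta)$, so a mark is determined by $w=L+\log(4\Delta)$ bits. Each round draws its marks from a fresh $(4w,\Delta^{-10})$-independent string. By Lemma~\ref{lem:seed} and $\Delta\ge\log n$, its seed has $O(\log\Delta)$ bits.

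\begin{lemma}\label{lem:round}
Fix the state at the start of a round, and a set $S$ of at least $\Delta^{15}$ golden vertices. With probability at least $1-\Delta^{-3}$, the round removes at least $|S|/100$ of them.
\end{lemma}
\begin{proof}
For each $v\in S$ choose a set $U_v$ of light vertices of $N[v]$. If one of them has weight at least $1/20$, take that vertex alone. Otherwise take a set of total weight between $1/20$ and $1/10$. Let $x_u$ indicate that $u$ is marked, and define
\[
Z_v=\sum_{u\in U_v}x_u-\sum_{u\in U_v}\sum_{u'\in N(u)}x_ux_{u'}-\sum_{\{u,u'\}\subseteq U_v}x_ux_{u'},
\]
where the last sum is over pairs of distinct vertices. We always have $Z_v\le1$, and $Z_v\le0$ if no vertex of $U_v$ joins. So $Z=\sum_{v\in S}Z_v$ is at most the number of removed vertices of $S$.

Suppose first that the marks are fully independent, and let $W$ be the weight of $U_v$. Then $\E Z_v\ge W/2$ in the first case, and $\E Z_v\ge W/2-W^2/2$ in the second. Both bounds exceed $1/50$, so $\mu=\E Z\ge|S|/50$. Each $Z_v$ has at most $\Delta^3$ terms and depends only on marks within distance two of $v$. It is therefore independent of all but at most $\Delta^5$ of the variables $Z_{v'}$. This gives $\E(Z-\mu)^2\le\Delta^{11}|S|$.

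Now write $Z-\mu$ as a sum of centered terms. Its square is a sum of at most $\Delta^6|S|^2$ products, each bounded by one and depending on at most four marks. With the actual marks, and the same $\mu$, we therefore have $\E(Z-\mu)^2\le\Delta^{11}|S|+2\Delta^{-4}|S|^2\le3\Delta^{-4}|S|^2$. By Markov's inequality, $\Pr[Z<|S|/100]\le3\cdot10^4\Delta^{-4}\le\Delta^{-3}$.
\end{proof}

\begin{lemma}\label{lem:epoch}
Fix the graph at the start of an epoch, and a set $S$ of at most $J^2$ of its vertices. The probability that more than $J$ vertices of $S$ survive the epoch is at most $\varepsilon:=2^{-\log^2\Delta}$.
\end{lemma}
\begin{proof}
Give each vertex of $S$ a \emph{score}, initially zero. In each round, divide the remaining golden vertices of $S$ into groups by score. Call the round \emph{bad} if some group of size at least $\Delta^{15}$ loses less than a $1/100$ fraction of its members. If the round is not bad, add one to the score of every surviving member of every group.

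There are at most $L$ groups, and they are determined before the round's seed is drawn. By Lemma~\ref{lem:round}, a round is bad with probability at most $L\Delta^{-3}\le\Delta^{-2}$, whatever happened earlier. So the probability of at least $L/14$ bad rounds is at most $2^L\Delta^{-L/7}\le\varepsilon$.

Assume there are fewer bad rounds. By Lemma~\ref{lem:golden}, each survivor has score at least $L/14=2000\log\Delta$. Let $N_g$ count the vertices whose score ever reaches $g$. In a round that is not bad, each member of the score-$g$ group is either removed or promoted. The score-$g$ groups of these rounds are thus disjoint. Treating large and small groups separately gives
\[
N_{g+1}\le0.99N_g+L\Delta^{15},\qquad\text{and so}\qquad N_g\le0.99^g|S|+100L\Delta^{15}.
\]
Since $0.99^{70}<1/2$, for $g=2000\log\Delta$ this is at most $\Delta^{-28}\Delta^{34}+\Delta^{16}\le J$.
\end{proof}

\begin{lemma}[Shattering with a short seed]\label{lem:shatter}
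After $O(\log\Delta+\log n/\log^2\Delta)$ epochs, with probability at least $1-1/n$, every remaining component has at most $J$ vertices.
\end{lemma}
\begin{proof}
Let $G_t$ be the graph that remains after $t$ epochs, and let $B_t(v,r)$ be the ball of radius $r$ around $v$ in $G_t$. Call a vertex $v$ of $G_t$ \emph{$i$-large at time $t$} if $|B_t(v,2^i)|>J$. Let $n_{t,i}$ be the expected number of such vertices. We have $n_{t,0}=0$ and $n_{0,i}\le n$. With $A=2\Delta J$, we claim that
\begin{equation}\label{eq:rec}
n_{t+1,i+1}\le\varepsilon\,n_{t,i+1}+A\,n_{t,i}.
\end{equation}

Fix $G_t$. Let $Y$ be its set of $i$-large vertices, and let $Y'$ be the set of vertices within distance $2^i$ of $Y$. For $v\in Y'\setminus Y$, take a shortest path from $v$ to $Y$, and let $u$ be its last vertex outside $Y$. There are at most $\Delta|Y|$ possibilities for $u$. Moreover $v\in B_t(u,2^i)$, and this ball has at most $J$ vertices because $u\notin Y$. Hence $|Y'|\le(1+\Delta J)|Y|\le A|Y|$.

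Now take $v\notin Y'$. No vertex of $B_t(v,2^i)$ is $i$-large, so $S=B_t(v,2^{i+1})$ has at most $J^2$ vertices. For $v$ to be $(i+1)$-large at time $t+1$, it must be $(i+1)$-large at time $t$, and more than $J$ vertices of $S$ must survive the epoch. By Lemma~\ref{lem:epoch} the latter has probability at most $\varepsilon$. Taking expectations proves~\eqref{eq:rec}.

Induction on $t$ now gives $n_{t,i}\le n(2\varepsilon)^t(A/\varepsilon)^i$. Take $i=\log J=17\log\Delta$. Since $\log(A/\varepsilon)=O(\log^2\Delta)$, we get $n_{t,i}\le1/n$ for some $t=O(\log\Delta+\log n/\log^2\Delta)$. In a component with more than $J$ vertices, every ball of radius $2^i=J$ has more than $J$ vertices. So such a component exists with probability at most $1/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}(a)]
The epochs of Lemma~\ref{lem:shatter} have $T=O(\log^2\Delta+\log n/\log\Delta)$ rounds in all. Their seeds have total length $O(T\log\Delta)=O(\log n+\log^3\Delta)$. Weights and their sums have $O(\log\Delta)$ bits, so each round consists of $O(1)$ steps of a local rule. By Lemma~\ref{lem:replay}, the independent set and the remaining graph can be computed from the seeds in $O(\log n+\log^3\Delta)$ space. Search for seeds that leave only components of size at most $J$, and complete the independent set by Lemma~\ref{lem:components}.
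\end{proof}

\subsection{A One-Shot Degree Reduction Lemma}\label{sec:reduce}

\begin{lemma}\label{lem:reduce}
Let $D$ be a power of two with $\log^5n\le D\le\poly(n)$. Given an acyclic orientation of $G$ with out-degree at most $D$, one can compute each of the following deterministically in $O(\log n)$ space:
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item a matching $M$ such that $G-V(M)$ has maximum degree at most $D^2+D$;
\item an independent set $I$ such that $G-N[I]$ has maximum degree at most $D^5+D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=\lceil2\log_Dn\rceil$ and $k=8m$. Then $D^m\ge n^2$, $k\log D=O(\log n)$ and $D\ge256k^4$. Give each vertex $4\log D$ bits of an $(8k\log D,D^{-20k})$-independent string. Its seed has $O(\log n)$ bits.

We need one tail bound. Let $X$ be a sum of at most $D^5$ indicators that depend on the bits of distinct vertices, and suppose that $X$ has mean $D$ under uniform bits. Expand $(X-D)^{2k}$ in centered indicators, and group the terms by which of the $2k$ positions carry equal indices. Under uniform bits, only partitions with no singleton block contribute. There are at most $(2k)^{2k}$ of them, and each contributes at most $D^k$. Passing to the actual bits adds at most $2D^{10k}D^{-20k}\le1$. Therefore
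\begin{equation}\label{eq:tail}
\Pr[X<D/2]\le2\,(16k^2/D)^k\le2D^{-k/2}=2D^{-4m}.
\end{equation}

\paragraph{The matching.}
Each vertex draws $j\in\{1,\dots,D\}$ and points to its $j$-th out-neighbor, if there is one. Apply~\eqref{eq:tail} to the first $D^2$ in-neighbors of each vertex. By a union bound, for some seed every vertex of in-degree at least $D^2$ is pointed to.

Each vertex keeps the pointer from the least vertex that points to it. The kept pointers form vertex-disjoint directed paths. On each path take every second arc, starting with the last one. This is computable in logarithmic space by walking along the path. It matches every vertex of the path except possibly the first, and nobody points to the first. So every unmatched vertex has degree less than $D^2+D$.

\paragraph{The independent set.}
Put a vertex in the sample $Q$ if all its bits are zero. Under uniform bits this has probability $q=D^{-4}$. Under the actual bits, any $j\le2k$ distinct vertices are all sampled with probability at most $2q^j$. Because the orientation is acyclic, there is a unique set $I$ such that
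\[
u\in I\iff u\in Q\text{ and }u\text{ has no out-neighbor in }I.
\]
This set is independent.

The set $I$ depends on the sample, so we describe its effect near a vertex by a short fingerprint, in the spirit of the container method. Fix a vertex $v$. For a sequence $Z$ of vertices, let $F(Z)$ consist of the first $D^5$ in-neighbors of $v$ that have no out-neighbor in $Z$, or of all of them if there are fewer. A \emph{hub} for $Z$ is a vertex with at least $D^3$ in-neighbors in $F(Z)$. At most $D^6$ arcs have their tail in $F(Z)$, so there are at most $D^3$ hubs.

A \emph{history} of $v$ is a sequence $(z_1,\dots,z_i)$ in which each $z_j$ is a hub for $(z_1,\dots,z_{j-1})$. Its entries are distinct, since a vertex of $Z$ has no in-neighbor in $F(Z)$. There are at most $D^{3i}$ histories of length $i$, and they do not depend on the sample. Call a history $Z$ \emph{full} if its length is less than $m$ and $|F(Z)|=D^5$. Over all $v$, there are at most $nD^{3m}$ full histories. Consider the following events.
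\begin{enumerate}[label=(B\arabic*),leftmargin=3em,itemsep=1pt]
\item Some directed path on $m$ vertices lies in $Q$. This has probability at most $2nD^mq^m=2nD^{-3m}$.
\item Some history of length $m$ lies in $Q$. This has probability at most $2nD^{3m}q^m=2nD^{-m}$.
\item Some full history $Z$ has $|F(Z)\cap Q|<D/2$. By~\eqref{eq:tail}, this has probability at most $2nD^{3m}D^{-4m}$.
\item For some full history $Z$, a vertex that is not a hub has $k$ in-neighbors in $F(Z)\cap Q$. This has probability at most $2n^2D^{3m}(D^3q)^k=2n^2D^{-5m}$.
\item For some full history $Z$, there are $k$ vertex-disjoint arcs with tails in $F(Z)$ and both ends in $Q$. This has probability at most $2nD^{3m}(D^6q^2)^k=2nD^{-13m}$.
\end{enumerate}
These bounds sum to at most $10/n<1$. Fix a seed for which none of the events occurs.

Suppose that some $v\notin N[I]$ has at least $D^5$ in-neighbors outside $N[I]$. Start with the empty history, and keep appending a hub that lies in $I$ for as long as one exists. By (B2) this stops at a history $Z$ of length less than $m$. Since $Z\subseteq I$, no vertex outside $N[I]$ has an out-neighbor in $Z$, so $Z$ is full.

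By (B3), the set $F(Z)\cap Q$ has at least $D/2$ vertices. None of them is in $I$, because they are neighbors of $v$. So each of them has an arc to a vertex of $I$, and that vertex is not a hub for $Z$. Choose one such arc for each. By (B4), every vertex meets at most $k$ chosen arcs. Hence at least $D/(4k)\ge k$ of the chosen arcs are vertex-disjoint, which contradicts (B5). It follows that $G-N[I]$ has maximum degree at most $D^5+D$.

To compute $I$, start from $I_0=\emptyset$, and let $I_r$ be the set of sampled vertices with no out-neighbor in $I_{r-1}$. By induction, $I_r$ agrees with $I$ at every vertex from which all directed paths in $Q$ have at most $r$ vertices. So $I_m=I$ by (B1). Lemma~\ref{lem:replay} computes $I_m$ in $O(m\log D+\log n)=O(\log n)$ space. The algorithm keeps the first seed for which $I_m$ is independent and satisfies the degree bound.
\end{proof}

\subsection{The Main Algorithm}\label{sec:main}

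\noindent\textbf{Theorem~\ref{thm:main}} (restated)\textbf{.} {\itshape\mainthm}

\begin{proof}
Apply Theorem~\ref{thm:orient} with $\gamma=1$. Let $d\le32\alpha^2$ be the maximum out-degree of the resulting orientation. Let $D$ be the least power of two that is at least $\max\{d,\log^5n\}$, and let $\Delta=2D^5$.

For MIS, compute the set $I$ of Lemma~\ref{lem:reduce}, and add to it an MIS of $G-N[I]$ found by Lemma~\ref{lem:low}. For maximal matching, compute the matching $M$ of Lemma~\ref{lem:reduce}, and add to it an MIS of the line graph of $G-V(M)$. That line graph has at most $n^2$ vertices and maximum degree at most $\Delta$.

Each algorithm composes a constant number of stages, and every stage except Lemma~\ref{lem:low} uses $O(\log n)$ space. If $d\le\log^5n$, then $\log^3\Delta=O(\log n)$, and Lemma~\ref{lem:low}(a) gives both bounds. Otherwise $\log\Delta=O(\log\alpha)$, and the two bounds follow from the two parts of Lemma~\ref{lem:low}.
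\end{proof}

\section{Gradual Marking}\label{sec:gradual}

It remains to prove Lemma~\ref{lem:low}(b). We change step (2) of Algorithm~2 so that a round is very likely to hit even a small set of golden vertices. The standard shattering argument~\cite{Beck,BEPS} then applies to a single epoch. Following~\cite{CRSW}, we sample in $O(\log\log\Delta)$ stages, where later stages use fewer bits per vertex and more independence.

Let $j=\lceil\log\Delta+\log n/\log\Delta\rceil$. Call a set of vertices \emph{spread} if its members are at pairwise distance at least $5$ in the input graph of Lemma~\ref{lem:low}.

\begin{lemma}\label{lem:gradual}
There is an absolute constant $c\in(0,1)$ with the following property. For any $L=O(\log\Delta)$, step (2) of Algorithm~2 can be replaced by $O(\log\log\Delta)$ steps of a local rule that select an independent set using $O(j\log\log\Delta)$ random bits. For any state at the start of the round and any spread set $S$ of $j$ golden vertices, all of $S$ survives the round with probability at most $2^{-cj}$.
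\end{lemma}
\begin{proof}
Start with $x_u=p(u)$ for light vertices and $x_u=0$ for all others. Write $x(U)=\sum_{u\in U}x_u$. Let $i_1\ge8$ be the least integer with $2^{-2^{i_1+1}}\le2^{-L}/(4\Delta)$. For $i=i_1,i_1-1,\dots,8$, run the following stage with $K=2^{2^i}$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $0<x_u<1/K$, set $y_u=1/K$ with probability $Kx_u$, and $y_u=0$ otherwise. For all other vertices set $y_u=x_u$.
\item The new value of $x_u$ is $y_u$ if $y(N(u))\le x(N(u))+K^{-1/4}$, and $0$ otherwise.
\end{enumerate}
After the last stage, mark each vertex $u$ with probability $x_u/2$. A marked vertex with no marked neighbor joins.

At the start of a stage, all nonzero values are powers of two and at least $K^{-2}$. So each coin in (i) needs only $\log K$ bits. The sum of $K^{-1/4}$ over all stages is less than $1/100$. By (ii), we therefore always have $x(N(u))\le1$ when $x_u>0$.

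Let $m=\lceil j/\log K\rceil$. The stage draws its coins from a fresh $(3m\log K,K^{-9m})$-independent string. Since $\log K=O(\log\Delta)$ and $j\ge\log\Delta\ge\log\log n$, its seed has $O(j)$ bits.

\paragraph{One stage.}
Fix the values $x$ at the start of a stage. For $v\in S$, let $\omega_v=\min\{1,x(N[v])\}$. Choose a set $U\subseteq N[v]$ of vertices with nonzero values such that $\omega_v\le x(U)\le2$, and define
\[
P_v=K^{1/2}\big(y(U)-x(U)\big)^2+K^{3/4}\sum_{u\in U}y_u\big(y(N(u))-x(N(u))\big)^2\ \ge0.
\]
Say that the stage \emph{spoils} $v$ if $P_v\ge1$. If it does not, then $y(U)\ge x(U)-K^{-1/4}$, and (ii) deletes at most $K^{-1/4}$ of $y(U)$. So $\omega_v$ falls by at most $2K^{-1/4}$.

With fully independent coins, $y_u$ has mean $x_u$ and variance at most $x_u/K$. Hence $\E P_v\le2K^{-1/2}+2K^{-1/4}\le4K^{-1/4}$. The variables $P_v$ are then independent, because $S$ is spread.

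We have $|U|\le2K^2$, and each $u\in U$ has at most $K^2$ neighbors with nonzero values. So $P_v$ expands into at most $K^7$ terms, each bounded by $K$ and depending on at most three coins. With the actual coins, the product of any $m$ of the variables $P_v$ thus has expectation at most $(4K^{-1/4})^m+2K^{8m}K^{-9m}\le2(4K^{-1/4})^m$. The probability that the stage spoils at least $m$ vertices of $S$ is therefore at most
\[
2\binom jm(4K^{-1/4})^m\le2\big(4eK^{-1/4}\log K\big)^m\le K^{-m/8}\le2^{-j/16}K^{-1/16},
\]
where we used $K\ge2^{256}$.

\paragraph{All stages.}
Sum the last bound over the stages. Except with probability $2^{-j/16}$, each stage spoils at most $m-1<j/2^i$ vertices, so at least $j/2$ vertices of $S$ are never spoiled. Each of them starts with $\omega_v\ge1/20$ and loses less than $1/50$. It therefore ends with some $u_v\in N[v]$ that has $x_{u_v}\ge2^{-256}$.

The vertex $u_v$ has at most $2^{256}$ neighbors with nonzero values, and their total value is at most one. With independent final marks, it joins with probability at least $x_{u_v}/4\ge2^{-258}$. For different $v$, these events depend on disjoint sets of $O(1)$ bits. Draw the final marks from a fresh $(O(j),2^{-j})$-independent string. Then all of $S$ survives with probability at most
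\[
2^{-j/16}+(1-2^{-258})^{j/2}+2^{-j}\le2^{-cj}
\]
for an absolute constant $c$, since $j$ is large. Each stage consists of $O(1)$ steps of a local rule, and there are $O(\log\log\Delta)$ stages.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}(b)]
Run one epoch with $L=\lceil2400c^{-1}\log\Delta\rceil$, using Lemma~\ref{lem:gradual} with fresh seeds in each round.

Let $S$ be a spread set of $14j$ vertices. If all of $S$ survives, then by Lemma~\ref{lem:golden} there are at least $2jL$ pairs consisting of a round and a member of $S$ that is golden in it. Rounds with fewer than $j$ golden members account for fewer than $jL$ of these pairs. So at least $L/14$ rounds have at least $j$ golden members. Each such round is identified before its seed is drawn. By Lemma~\ref{lem:gradual}, all of $S$ survives with probability at most $2^{-cjL/14}\le\Delta^{-171j}$.

Let $H$ be the graph that joins two vertices if their distance in the input graph is at most $5$. It has maximum degree at most $\Delta^6$. A set of $14j$ vertices that is connected in $H$ is the vertex set of a walk of length $28j$. So there are at most $n\Delta^{168j}\le\Delta^{169j}$ such sets. Hence, for some seeds, no spread set of $14j$ vertices that is connected in $H$ survives.

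A remaining component with more than $14j\Delta^5$ vertices would contain such a set. To build it, start from any vertex of the component, and repeatedly add a vertex of the component at distance exactly $5$ from the chosen set. Such a vertex exists because the component is connected and is not covered by the balls of radius $4$ around the chosen vertices. So all remaining components have at most $14j\Delta^5\le\Delta^7$ vertices.

The seeds have total length $O(Lj\log\log\Delta)=O((\log n+\log^2\Delta)\log\log\Delta)$. The epoch consists of $O(\log\Delta\log\log\Delta)$ steps of a local rule, so Lemma~\ref{lem:replay} evaluates it within the same space. Search for suitable seeds, and finish with Lemma~\ref{lem:components}.
\end{proof}

\end{document}
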